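\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem*{theorem}{Theorem}
\newcommand{\one}{\mathbf{1}}

\title{Multi-Task Averaging, Two Tasks at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Feldman, Gupta and Frigyik that
multi-task averaging (MTA) estimates are convex combinations of the task sample
averages. The matrix that MTA inverts can be reduced to the identity by
repeatedly replacing a row with a weighted average of two rows. This shows at
once that the inverse exists, is non-negative, and has unit row sums. The proof
uses no eigenvalues, determinants, limits or dimension arguments. It also shows
that MTA on $T$ tasks is a sequence of $T(T-1)$ two-task averages.
\end{abstract}

\section{Introduction}
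When several means are estimated together, shrinking the estimates can lower
their total squared error \citep{Stein56}. Multi-task averaging (MTA), due to
\citet{FGF}, shrinks the sample averages towards one another with a graph
Laplacian penalty. The estimates are defined through a matrix inverse, so it is
not evident that they are averages at all. The main theorem of Feldman et al.\
says that they are: the inverse exists, and each of its rows is a probability
vector.

In this note we prove the theorem by carrying out the averaging. Each column of
the matrix to be inverted is positive on the diagonal and non-positive
elsewhere, so any off-diagonal entry can be cancelled by a \emph{convex}
combination of two rows. Gauss--Jordan elimination can therefore be done by
averaging alone.

Section~\ref{sec:mta} recalls the estimator, and Section~\ref{sec:related}
describes the known proofs and the ideas we borrow. Section~\ref{sec:theory}
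states the theorem, works through the case of two tasks, and compares the proofs.
The complete proof is the three paragraphs of Appendix~A.

\section{Multi-Task Averaging}\label{sec:mta}

\begin{table}[ht]
\caption{Key Notation}\label{tab:notation}
\centering
\begin{tabular}{l|l}
\hline
$T$ & number of tasks\\
$N_t,\ \sigma_t^2$ & sample size and variance for task $t$\\
$\bar Y,\ Y^*\in\mathbb R^T$ & sample averages and MTA estimates\\
$\Sigma$ & diagonal matrix with entries $\sigma_t^2/N_t$\\
$A$ & $T\times T$ matrix of task similarities, possibly asymmetric\\
$\one$ & all-ones vector\\
$L=\operatorname{diag}(A\one)-A$ & graph Laplacian of $A$\\
$\gamma$ & regularization parameter\\
\hline
\end{tabular}
\end{table}

In the notation of Table~\ref{tab:notation}, the MTA estimates are
\begin{equation}\label{eq:mta}
Y^*=W\bar Y,\qquad W=B^{-1},\qquad B=I+\frac{\gamma}{T}\Sigma L .
\end{equation}
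A matrix is \emph{right-stochastic} if its entries are non-negative and each row
sums to $1$. When $W$ is right-stochastic, every $Y_t^*$ is a convex combination
of $\bar Y_1,\dots,\bar Y_T$, with weights determined by $\gamma$, $\Sigma$ and
$A$.

\section{Related Work}\label{sec:related}
We recall four known routes to the theorem, and then the work on elimination that
is closest to our proof.

\subsection{M-Matrices}
\citet{FGF} use three lemmas. Gershgorin's theorem puts the eigenvalues of $B$
in the right half-plane, so $W$ exists. The equivalence of two characterizations
of nonsingular M-matrices \citep[Chapter~6, Theorem~2.3]{BP} then gives
$W\ge0$. A separate calculation gives the row sums.

\subsection{Spanning Forests}
The matrix-forest theorem of \citet{CS} expresses the entries of $(I+L)^{-1}$ as
ratios of total weights of spanning forests. It holds for weighted digraphs, and
shows that this inverse is right-stochastic
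\citep[Proposition~1 and Theorem~3]{CA}. This covers MTA, because
$\frac{\gamma}{T}\Sigma L$ is the Laplacian of $\frac{\gamma}{T}\Sigma A$.

\subsection{Random Walks}
For large $c>0$ the matrix $P=I-\frac{\gamma}{cT}\Sigma L$ is right-stochastic,
and $B=(1+c)I-cP$. One checks that the series
$\frac1{1+c}\sum_{k\ge0}\bigl(\frac{c}{1+c}\bigr)^kP^k$ converges, that its sum
inverts $B$, and that the sum is right-stochastic. \citet[Section~4.1]{ACM} give
this representation for the regularized Laplacian kernel.

\subsection{The Minimum Principle}
The simplest earlier proof we know is the textbook argument for matrices of
monotone type, in the sense of \citet{Collatz}. If $x_t$ is a smallest entry of
$x$, then $(Lx)_t\le0$, so $(Bx)_t\le x_t$. Hence $Bx\ge0$ implies $x\ge0$.
Applying this to $\pm x$ shows that $B$ is injective. An injective square matrix
is invertible, so $W$ exists. Applying the implication to the columns of $W$
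gives $W\ge0$. Finally, $B\one=\one$ gives $W\one=\one$.

\subsection{Elimination and Elementary Stochastic Matrices}
It is classical that Gaussian elimination preserves the sign pattern of an
M-matrix \citep{Fan,FP}; non-negativity of the inverse then follows by
substitution in the triangular factors. Carrying the row sums through the
elimination is the idea behind the algorithm of \citet{GTH} and its extension to
M-matrices \citep{AXY,INP}. Stochastic matrices with one positive off-diagonal
entry, which are our factors, are known as elementary or Poisson matrices in the
embedding problem for Markov chains \citep{Johansen,JR}.

Our step is the usual elimination step, rescaled to be such a stochastic matrix.
We claim only the observation that, with this scaling, elimination by itself
proves the whole theorem. We are not aware of a source that argues in this way.

\section{MTA Theory}\label{sec:theory}
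We define the one operation that is needed and state the theorem. The proof is
in the appendix.

\subsection{Averaging Steps}
Given $t\ne s$ and $0\le\theta<1$, an \emph{averaging step} is the row operation
\begin{equation}\label{eq:step}
\text{row }t\ \longleftarrow\ (1-\theta)\,(\text{row }t)+\theta\,(\text{row }s).
\end{equation}
It is left multiplication by an \emph{averaging matrix}, namely the result of
applying \eqref{eq:step} to $I$. This matrix is right-stochastic. It is also
invertible: to undo the step, subtract $\theta$ times row $s$ from row $t$ and
divide by $1-\theta$.

\subsection{Convexity of the MTA Solution}
The following is the theorem of \citet{FGF}, together with their existence lemma
and under their hypotheses. The factorization is an addition.

\begin{theorem}
Let $\gamma\ge0$, let $0\le A_{rs}<\infty$ for all $r,s$, and let
$0<\sigma_t^2/N_t<\infty$ for all $t$. Then the matrix $W$ in \eqref{eq:mta}
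exists and is a product of $T(T-1)$ averaging matrices. In particular $W$ is
right-stochastic, so each $Y^*_t$ is a convex combination of the sample averages.
\end{theorem}

In other words, $Y^*$ is reached from $\bar Y$ in $T(T-1)$ moves, each of which
shifts one task's current estimate part of the way towards another's.

\subsection{The Two Task Case}
For $T=2$, put $p=\frac\gamma2\Sigma_{11}A_{12}$ and
$q=\frac\gamma2\Sigma_{22}A_{21}$. The proof makes two steps:
\[
B=\begin{pmatrix}1+p&-p\\-q&1+q\end{pmatrix}
\xrightarrow{\ \theta=\frac{q}{1+p+q}\ }
\begin{pmatrix}1+p&-p\\0&1\end{pmatrix}
\xrightarrow{\ \theta=\frac{p}{1+p}\ }
\begin{pmatrix}1&0\\0&1\end{pmatrix}.
\]
The same steps applied to $\bar Y$ give
\[
Y_2^*=\frac{q\bar Y_1+(1+p)\bar Y_2}{1+p+q},\qquad
Y_1^*=\frac{\bar Y_1+pY_2^*}{1+p}=\frac{(1+q)\bar Y_1+p\bar Y_2}{1+p+q},
\]
which agrees with the two-task formula of \citet{FGF}.

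\subsection{General Matrices of MTA Form}
The proof uses only that $B$ has unit row sums and non-positive off-diagonal
entries. It therefore applies unchanged to every matrix that Feldman et al.\ call
\emph{of MTA form}, that is, to $(I+\Gamma L)^{-1}$ with $\Gamma$ diagonal and
non-negative.

\subsection{Comparison with the Known Proofs}
The proof is simpler than those of Section~\ref{sec:related} in two respects.
First, existence, non-negativity and the row sums of $W$ need no separate
arguments: all three are read off from one identity, \eqref{eq:product} below.
Second, it assumes nothing beyond the rules of matrix multiplication, whereas
each of the other proofs rests on a further result (Table~\ref{tab:compare}).

\begin{table}[ht]
\caption{What each proof relies on, besides matrix arithmetic}\label{tab:compare}
\centering
\begin{tabular}{l|l}
\hline
M-matrices & Gershgorin's theorem; characterization of M-matrices\\
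Spanning forests & determinants; matrix-forest theorem\\
Random walks & convergence of the matrix geometric series\\
Minimum principle & invertibility of injective square matrices\\
Averaging (Appendix A) & nothing further\\
\hline
\end{tabular}
\end{table}

The closest competitor is the minimum principle. If its linear algebra is taken
for granted, it too takes only a few lines, and our gain over it is not in word
count. The gain is that a whole layer of argument disappears. The invertibility
of injective square matrices is itself ordinarily proved by row reduction, so
that proof consists of an extremal argument and its consequences on top of a
general row reduction. Ours is the row reduction alone, in a form with no search
for pivots, no row exchanges, no back substitution and no final scaling.

\section{Summary}
The MTA estimates are averages because the equations that define them can be
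solved by averaging two equations at a time. This proves the convexity theorem
at full strength, and factors the MTA solution matrix into two-task averages.

\appendix
\section*{Appendix A: Proof of the Theorem}
\noindent\textbf{Assumptions:} $\gamma$ and all $A_{rs}$ are finite and
non-negative, and all $\sigma_t^2/N_t$ are finite and positive.

\begin{theorem}
The matrix $B=I+\frac\gamma T\Sigma L$ is invertible. Its inverse $W$ is a
product of $T(T-1)$ averaging matrices, and is right-stochastic.
\end{theorem}

\begin{proof}
Call a $T\times T$ matrix \emph{good} if its rows sum to $1$ and its
off-diagonal entries are at most $0$. Its diagonal entries are then at least
$1$. The matrix $B$ is good, because $L\one=0$ and
$B_{ts}=-\frac\gamma T\Sigma_{tt}A_{ts}\le0$ for $t\ne s$.

Let $M$ be good and let $t\ne s$. Since $M_{ts}\le0<M_{ss}$, there is a
$\theta\in[0,1)$ with $(1-\theta)M_{ts}+\theta M_{ss}=0$, namely
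$\theta=-M_{ts}/(M_{ss}-M_{ts})$. Apply the averaging step \eqref{eq:step} with
this $\theta$. The new row $t$ sums to $1$ and is zero in column $s$, and each
of its other off-diagonal entries is an average of two non-positive numbers. So
the step clears entry $(t,s)$ and keeps the matrix good.

Starting from $B$, clear in this way the off-diagonal entries of column $1$,
then those of column $2$, and so on. An off-diagonal zero in a finished column
stays zero, because it is only ever averaged with another such zero. After
$m=T(T-1)$ steps the matrix is diagonal with unit row sums, so it is $I$. Thus
\begin{equation}\label{eq:product}
E_m\cdots E_1B=I,
\end{equation}
where $E_1,\dots,E_m$ are the averaging matrices used. Each is invertible and
right-stochastic, and both properties pass to products. Hence $B$ is invertible
and $W=E_m\cdots E_1$ is right-stochastic.
\end{proof}

\begin{thebibliography}{99}

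\bibitem[Alfa et~al.(2002)]{AXY}
A.~S. Alfa, J.~Xue, and Q.~Ye.
Accurate computation of the smallest eigenvalue of a diagonally dominant
M-matrix. \emph{Mathematics of Computation}, 71:217--236, 2002.

\bibitem[Avrachenkov et~al.(2015)]{ACM}
K.~Avrachenkov, P.~Chebotarev, and A.~Mishenin.
Semi-supervised learning with regularized Laplacian. arXiv:1508.04906, 2015.

\bibitem[Berman and Plemmons(1979)]{BP}
A.~Berman and R.~J. Plemmons.
\emph{Nonnegative Matrices in the Mathematical Sciences}. Academic Press, 1979.

\bibitem[Chebotarev and Agaev(2002)]{CA}
P.~Chebotarev and R.~Agaev.
Forest matrices around the Laplacian matrix.
\emph{Linear Algebra and its Applications}, 356:253--274, 2002.
arXiv:math/0508178.

\bibitem[Chebotarev and Shamis(1997)]{CS}
P.~Chebotarev and E.~Shamis.
The matrix-forest theorem and measuring relations in small social groups.
\emph{Avtomatika i Telemekhanika}, (9):125--137, 1997.
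English translation: arXiv:math/0602070.

\bibitem[Collatz(1952)]{Collatz}
L.~Collatz. Aufgaben monotoner Art.
\emph{Archiv der Mathematik}, 3:366--376, 1952.

\bibitem[Fan(1960)]{Fan}
K.~Fan. Note on M-matrices.
\emph{Quarterly Journal of Mathematics, Oxford (2)}, 11:43--49, 1960.

\bibitem[Feldman et~al.(2011)]{FGF}
S.~Feldman, M.~R. Gupta, and B.~A. Frigyik.
Multi-task averaging. arXiv:1107.4390, 2011.

\bibitem[Fiedler and Pt\'ak(1962)]{FP}
M.~Fiedler and V.~Pt\'ak.
On matrices with non-positive off-diagonal elements and positive principal
minors. \emph{Czechoslovak Mathematical Journal}, 12:382--400, 1962.

\bibitem[Grassmann et~al.(1985)]{GTH}
W.~K. Grassmann, M.~I. Taksar, and D.~P. Heyman.
Regenerative analysis and steady state distributions for Markov chains.
\emph{Operations Research}, 33:1107--1116, 1985.

\bibitem[Iannazzo et~al.(2026)]{INP}
B.~Iannazzo, M.~Najafi Kalyani, and F.~Poloni.
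The mmatrix toolbox: componentwise accurate algorithms for M-matrices with
triplet representation. arXiv:2607.05437, 2026.

\bibitem[Johansen(1973)]{Johansen}
S.~Johansen. The bang-bang problem for stochastic matrices.
\emph{Z. Wahrscheinlichkeitstheorie verw.\ Gebiete}, 26:191--195, 1973.

\bibitem[Johansen and Ramsey(1978)]{JR}
S.~Johansen and F.~L. Ramsey.
A bang-bang representation for $3\times3$ embeddable stochastic matrices.
Preprint 1978 No.~7, Institute of Mathematical Statistics, University of
Copenhagen, 1978.

\bibitem[Stein(1956)]{Stein56}
C.~Stein.
Inadmissibility of the usual estimator for the mean of a multivariate normal
distribution. \emph{Proc.\ Third Berkeley Symposium on Mathematical Statistics
and Probability}, pages 197--206, 1956.

\end{thebibliography}
\end{document}
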